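\documentclass[conference, compsoc]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\textbf{Budget Constrained Autoscaling with Visible Deadlines: Each Extra Instance Buys One Power of the Load}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile core network can supplement its legacy equipment with virtual instances, which cost money and need time to start. The Deadline and Budget Constrained Autoscaling (DBCA) algorithm controls such instances, but its analysis does not tell how few requests could be lost with a given budget. In this paper, we answer that question in DBCA's Markovian model, for a large known arrival rate $\lambda$, deadlines that are visible on arrival, and sufficient buffer space and scaling range. If the budget exceeds the load left over by the legacy equipment by a fixed number $b>1$ of instances, the minimum loss probability is $\lambda^{-\lfloor b\rfloor-1+o(1)}$. For noninteger $b$ we also obtain the leading constant, provided the mean setup time is at least the mean deadline. For $3\le b\le\lambda/\log^5\lambda$, the minimum lies between $(cb/\lambda)^{b+2}$ and $(Cb/\lambda)^b$. The lower bounds cover all nonpreemptive online algorithms, and the upper bounds come from an explicit one. In comparison, when the legacy equipment covers a fixed fraction of the load, DBCA has loss probability $\Omega(\lambda^{-1/2})$ at every budget.
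\end{abstract}

\section{Introduction}

With Network Functions Virtualization, an operator can rent Virtualized Network Function (VNF) instances when its legacy equipment falls short. The instances are paid for while they start up and while they are idle. Requests are dropped if their timers expire before service begins. The operator therefore trades budget against lost requests.

Phung-Duc, Ren, Chen, and Yu~\cite{dbca} proposed the Deadline and Budget Constrained Autoscaling (DBCA) algorithm for this tradeoff and computed its stationary performance. Their model has $n_0$ legacy servers, $k$ VNF instances, and room for $K$ jobs. Jobs arrive at rate $\lambda$. Service times, setup times, and deadlines are exponential with rates $\mu$, $\alpha$, and $\theta$. Write $N=n_0+k$ and $R=\lambda/\mu$. Serving all jobs takes $R-n_0$ paid instances on average, so we write the budget as $R-n_0+b$ and call $b$ the \emph{margin}.

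The deadline in~\cite{dbca} is a timer specified in advance, yet DBCA never reads it. In this paper, we allow the algorithm to read the timers and determine the least loss probability $P^*(b)$ attainable with margin $b$. We let $\lambda\to\infty$ with $\mu,\alpha,\theta$ fixed. We assume that service is nonpreemptive, that $K-R=\Omega(\lambda)$ and $N=O(\lambda)$, and that both $R-n_0$ and $N-R$ are at least $30b\log^2\lambda$.

For fixed $b>1$ and $m=\lfloor b\rfloor$, we show that $P^*(b)=\lambda^{-m-1+o(1)}$. Thus one more instance in the whole system divides the loss probability by roughly $\lambda$. Suppose further that $b$ is not an integer, that $\alpha(N-R)/\lambda\to r$, and that $\alpha\le\theta$ or $r=0$. Then
\begin{equation}\label{eq:main}
P^*(b)\sim(m+1-b)\,\Gamma_m(r)\Big(\frac{\theta}{\lambda}\Big)^{m+1},
\end{equation}
where
\begin{equation}\label{eq:Gamma}
\Gamma_m(r)=(2m-1)!!\,\frac{2m+1+r}{(1+r)^{2m}}
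\end{equation}
and $(2m-1)!!=1\cdot3\cdots(2m-1)$. We also treat growing margins. For example, the margin $b=\sqrt\lambda$ gives $P^*(b)=\exp(-(\frac12+o(1))\sqrt\lambda\log\lambda)$.

Both the timers and the scaling are needed. With a fixed margin, an algorithm that ignores the timers has loss probability $\Omega(\lambda^{-1/2})$, and one that never scales has loss probability $\Omega(\lambda^{-1})$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} recalls two facts on Poisson processes. Section~\ref{sec:algorithm} defines the model and our algorithm. Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:comparison} compares them with DBCA, and Section~\ref{sec:conclusions} concludes.

\section{Related Work}\label{sec:related}

Queues with setup times have mostly been analyzed under a prescribed scaling rule. Exact solutions are known for the M/M/$c$/Setup queue~\cite{exact} and for its versions with legacy equipment~\cite{dasa,dbca,nsa}. Delay bounds for deterministic setups appear in~\cite{deterministic}. Maccio and Down~\cite{maccio} show that many rules are asymptotically optimal at a fixed load per server. \emph{These works do not give the least loss probability for a budget within a few instances of the load.}

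Deadline scheduling has mostly been studied with fixed capacity. Panwar, Towsley, and Wolf~\cite{panwar} prove optimality properties of Earliest Deadline First (EDF) for deadlines to the beginning of service, and they also consider deliberately inserted idle time. Kruk \emph{et al.}~\cite{kruk} analyze a single-server EDF queue with reneging in heavy traffic. Atar, Biswas, and Kaspi~\cite{atar} study the many-server fluid limit. The losses in~\eqref{eq:main} are too small to appear in fluid or diffusion limits.

Holding servers idle for urgent work is also an established idea. It appears as guard channels in cellular networks~\cite{hong}, in call blending~\cite{gans,bhulai}, and in service-level differentiation~\cite{gurvich}. Perhaps closest to our work is that of Pang and Perry~\cite{pang}, who obtain logarithmic safety staffing for call blending. Blending models have an unlimited supply of background jobs without deadlines. In our model every job has a deadline, and the backlog must be maintained by paying for setups. Our algorithm borrows EDF and guard servers from this literature. The elementary argument of Lemma~\ref{lem:crude}, a burst that meets few idle servers, has a counterpart for loss networks in~\cite{bray}. To our knowledge, the law~\eqref{eq:main}, including its exponent, and the bounds for growing margins are new.

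\section{Background}\label{sec:background}

We use two standard facts.
\begin{itemize}
\item \emph{Multivariate Mecke formula}~\cite[Ch.~4]{last}. Let $\Xi$ be a Poisson process with diffuse intensity measure $\xi$, and let $F\ge0$ be measurable. The expected sum of $F(\mathcal J,\Xi)$ over the $j$-element subsets $\mathcal J$ of $\Xi$ equals $\frac1{j!}\int\mathrm E[F(\mathcal J,\Xi\cup\mathcal J)]\,d\xi^j$.
\item \emph{Maximal Bernstein inequality.} If $X$ is a Poisson counting process and $y>0$, then
\begin{equation}\label{eq:bern}
\Pr\Big(\sup_{t\le T}|X(t)-\mathrm EX(t)|\ge y\Big)\le2e^{-\frac{y^2}{2(\mathrm EX(T)+y)}}.
\end{equation}
\end{itemize}
We refer to a homogeneous Poisson process as a \emph{clock} and to its points as \emph{rings}.

\section{Proposed Guarded Deadline Autoscaling Algorithm}\label{sec:algorithm}

\subsection{System Model}

Arrivals form a Poisson process of rate $\lambda$. Service times, setup times, and deadlines are independent and exponential with rates $\mu$, $\alpha$, and $\theta$. The \emph{expiry} of a job is its arrival time plus its deadline. A job is \emph{lost} if it is blocked on arrival, or dropped because its service has not started by its expiry.

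At time $t$ there are $B(t)$ busy servers, $I(t)$ idle servers, $U(t)$ instances in setup, and $Q(t)$ waiting jobs. The number of active servers is $A=B+I$. As in~\cite{dbca}, active servers are interchangeable, and
\[
n_0\le A,\qquad A+U\le N,\qquad B+Q\le K.
\]
Within these limits, an \emph{algorithm} may start or cancel setups, switch off idle servers, block arrivals, and start any waiting job on an idle server. It may not interrupt a service. It knows the parameters and may randomize. It sees the past, including the deadline of every job that has arrived, but not future arrivals or remaining service and setup times. DBCA is one such algorithm.

\subsection{Performance Metrics}

The cost $S$ is the upper limit of the expected time average of $A+U-n_0$. The loss probability $P$ is the upper limit of the expected number of jobs lost by time $t$, divided by $\lambda t$. It counts both blocking and dropping. Define
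\[
P^*(b)=\inf\{P:\ S\le R-n_0+b\}.
\]

We fix $\mu,\alpha,\theta>0$ and $\kappa\in(0,1)$, and take $\lambda$ sufficiently large. Through Section~\ref{sec:analysis} we assume $1<b\le\lambda/\log^5\lambda$ and
\begin{equation}\label{eq:room}
\begin{gathered}
(1+\kappa)R\le K<\infty,\qquad N\le R/\kappa,\\
\min(R-n_0,\,N-R)\ge30\,b\log^2\lambda.
\end{gathered}
\end{equation}
The positive constants $c,C$ may change from line to line. They depend only on $\mu,\alpha,\theta,\kappa$ and on quantities that are declared fixed.

\subsection{GDA: Guarded Deadline Autoscaling}

Let $m$ be an integer with $1\le m\le b+1$, and put
\begin{gather*}
\delta=\lceil(m+1)\log^2\lambda\rceil,\quad n=\lfloor R\rfloor-\delta,\quad h=10\delta,\\
M=\lfloor c_0\lambda\rfloor,\quad T=\frac{M}{\mu\delta},\quad
c_0=\frac1{22}\min\Big(\frac1{128\theta},\frac\kappa{2\mu}\Big).
\end{gather*}
Then $\delta=o(\lambda)$, and~\eqref{eq:room} gives $n_0\le n$ and $n+h\le N$.

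The algorithm GDA$(m)$ keeps a \emph{base pool} of $n$ servers, including the legacy ones, always active. It switches $h$ further instances, the \emph{boosters}, on and off. In the base pool, $G\le m$ idle servers are \emph{guards}. Every other active server is either serving a job or taking a \emph{pause}, which is an idle time drawn from the exponential distribution with rate $\mu$. The end of a service, a pause, or a booster's setup is a \emph{tick}. Let
\[
V=Q+m-G.
\]
The rules are as follows.
\begin{itemize}
\item \emph{Arrival.} The job is blocked if $V=22M$. Otherwise it joins the queue.
\item \emph{Base tick.} If $G<m$, the server becomes a guard. Otherwise it starts the waiting job with the earliest expiry, or pauses if $Q=0$.
\item \emph{Expiry of a waiting job.} A guard starts the job at this instant and ceases to be a guard. If $G=0$, the job is dropped.
\item \emph{Scaling.} Time is divided into periods of length $T$. A period is \emph{boosted} if $V>15M$ at its start. In a boosted period, all boosters that are off enter setup at once. At each of its ticks, a booster starts the job with the earliest expiry, or pauses if $Q=0$. In an unboosted period, booster setups are cancelled, and each active booster switches off at its next tick.
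\end{itemize}
The system holds at most $n+h+22M\le K-1$ jobs, so the capacity $K$ is respected. The initial setup of the base pool does not affect $S$ or $P$. We therefore start with that pool active, no jobs, and $G=m$.

One more rule improves the leading constant. Fix $z>0$, put $s=z/\lambda$, and call a job \emph{urgent} if its deadline is at most $s$. The remaining $N-n-h$ instances are \emph{standbys}.
\begin{itemize}
\item \emph{Rescue.} When an urgent job arrives within time $s$ of another urgent arrival, an alarm is on for the next $s$ time units. During an alarm, all inactive standbys are in setup. Outside alarms, all standbys that are not busy are off. If GDA$(m)$ is about to drop a job, some standby is idle, and no standby is busy, then an idle standby serves that job.
\end{itemize}
We denote the extended algorithm by GDA$(m,z)$. The rescue rule does not change the evolution of the queue, the base pool, or the boosters.

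\section{Analytical Model}\label{sec:analysis}

\begin{table}[t]
\small\centering
\caption{List of Notations}
\begin{tabular}{|c|p{5.7cm}|}\hline
\textbf{Notation}&\textbf{Explanation}\\\hline\hline
$R$, $b$&Offered load $\lambda/\mu$ and budget margin\\\hline
$S$, $P$&Cost and loss probability\\\hline
$A,B,I,U$&Active, busy, idle, and starting servers\\\hline
$m$, $G$&Target and current number of guards\\\hline
$n$, $h$&Numbers of base servers and boosters\\\hline
$V$&Waiting jobs plus missing guards\\\hline
$M$, $T$&Backlog unit and period length\\\hline
$\beta$&$\lambda\theta$\\\hline
$\nu$&$\mu(n-m)$, the least rate of base ticks\\\hline
\end{tabular}
\end{table}

We first count groups of jobs with short deadlines. We then analyze GDA, prove the lower bounds, and combine the two.

\subsection{Groups of Jobs}

Represent a job by its arrival time $a$ and expiry $v$. The jobs form a Poisson process on $\{a<v\}$ with density $\beta e^{-\theta(v-a)}\le\beta$, where $\beta=\lambda\theta$. A job is \emph{inside} an interval if it both arrives and expires there. The \emph{span} of a set of jobs is the interval from its first arrival to its last expiry.

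Under the constant density $\beta$, the $j$-sets inside an interval of length $L$ have measure $(\beta L^2/2)^j/j!$. Differentiating twice shows that the $j$-sets with span length in $dL$ have measure $f_j(L)\,dL$ per unit time, where
\[
f_j(L)=\frac{2j(2j-1)}{j!}\Big(\frac\beta2\Big)^jL^{2j-2}.
\]
For $\Lambda>0$,
\begin{equation}\label{eq:laplace}
\int_0^\infty f_j(L)e^{-\Lambda L}\,dL=\frac{(2j-1)!!\,\beta^j}{\Lambda^{2j-1}}.
\end{equation}
For a given $m\ge1$, define
\begin{align*}
\rho_\Lambda(y)&=\int_0^\infty f_m(L)e^{-\Lambda\max(L,y)}\,dL,\\
\Phi(\gamma,\Lambda)&=\beta\int_0^\infty\!\!\int_0^\infty e^{-\gamma t}\rho_\Lambda(x-t)\,dx\,dt.
\end{align*}
To interpret $\Phi$, give an $(m+1)$-set with first arrival $a$, second arrival $a'$, and last expiry $v$ the weight $e^{-\gamma(a'-a)-\Lambda(v-a')}$. Then $\Phi$ is the total weight per unit time. Here $x$ is the first job's deadline, $t=a'-a$, and $L$ is the span length of the other $m$ jobs.

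\begin{lem}\label{lem:phi}
We have
\begin{align*}
\Phi(\lambda,(1+r)\lambda)&=\Gamma_m(r)\,\theta^{m+1}\lambda^{-m},\\
\Phi(\Lambda,\Lambda)&=(2m+1)!!\,\beta^{m+1}\Lambda^{-2m-1}.
\end{align*}
\end{lem}
\begin{proof}
For $y\le0$ we have $\rho_\Lambda(y)=\rho_\Lambda(0)$, which is given by~\eqref{eq:laplace} with $j=m$. Also,
\begin{align*}
\int_0^\infty\rho_\Lambda(y)\,dy&=\int_0^\infty f_m(L)\Big(L+\frac1\Lambda\Big)e^{-\Lambda L}dL\\
&=\frac{2m}\Lambda\rho_\Lambda(0).
\end{align*}
Hence $\Phi(\gamma,\Lambda)=\beta\rho_\Lambda(0)(\gamma^{-2}+2m/(\gamma\Lambda))$, and both formulas follow.
\end{proof}

\subsection{Performance of GDA}

Number the base servers that are not guards as $1,\dots,n-G$, renumbering whenever $G$ changes. Generate their ticks from $n$ independent clocks of rate $\mu$, where clock $i$ drives server $i$ if $i\le n-G$. The first $n-m$ clocks together form a clock $\Pi$ of rate $\nu=\mu(n-m)\sim\lambda$. It is independent of the jobs, and each of its rings is a base tick. Every booster and standby has its own setup clock of rate $\alpha$ and service clock of rate $\mu$. The latter also ends a booster's pauses. Put $L_0=1/(16\theta)$.

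\begin{lem}\label{lem:drop}
Under GDA$(m)$, the expected number of drops in any interval after time $L_0$ is at most $d$ times its length, where $d\le\lambda(Cm/\lambda)^{m+1}$.
\end{lem}
\begin{proof}
Suppose a job is dropped at time $v$, so that $G=0$ at that time. Call a base tick \emph{tight} if it creates a guard or starts a job with expiry at most $v$. Any guard used before $v$ also starts a job with expiry at most $v$.

\emph{Case 1: all base ticks in $(v-L_0,v]$ are tight.} Every guard created in this interval has been used by time $v$. Thus the number of rings of $\Pi$ in the interval is at most the number of jobs started there with expiry at most $v$. Each of these jobs was waiting at $v-L_0$ or is inside the interval, and none is the dropped job. The rings have mean $\nu L_0\ge\lambda/(32\theta)$. At most $22M\le\lambda/(128\theta)$ jobs were waiting. The number of other jobs inside is Poisson with mean at most $\beta L_0^2/2=\lambda/(512\theta)$. By the Mecke formula and~\eqref{eq:bern}, such drops have rate at most $C\lambda e^{-c\lambda}$.

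\emph{Case 2: there is a last nontight base tick $u\in(v-L_0,v]$.} Just after $u$ we have $G=m$, and no waiting job has expiry at most $v$. Let $\mathcal J$ be the set of all jobs inside $(u,v]$. The $m$ guards, and all guards created later, are used by time $v$. Therefore
\begin{equation}\label{eq:hall}
\begin{split}
|\mathcal J|\ge m&+\#\{\text{base ticks in }(u,v]\}\\
&+\#\{\text{drops in }(u,v]\}.
\end{split}
\end{equation}
Let $[a,v]$ be the span of $\mathcal J$, and let $i$ be the number of rings of $\Pi$ in it. By~\eqref{eq:hall}, $\mathcal J$ has a subset of size $m+1+i\ge2$ that contains its first job and the dropped job. We call this subset a \emph{witness of order $i$}. Its span is $[a,v]$, so different drops have different witnesses. By the Mecke formula, such drops have rate at most
\begin{equation}\label{eq:union}
\sum_{i\ge0}\int_0^{L_0}f_{m+1+i}(L)\,e^{-\nu L}\frac{(\nu L)^i}{i!}\,dL.
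\end{equation}
For $j\ge2$,
\[
\frac{f_{j+1}(L)}{f_j(L)}=\frac{\beta L^2}2\cdot\frac{2j+1}{j(2j-1)}\le\frac{\beta L^2}{2(j-1)}.
\]
Hence $f_{m+1+i}(L)\le f_{m+1}(L)(\beta L^2/2)^i/i!$. Since $\sum_iy^i/(i!)^2\le e^{2\sqrt y}$ and $\beta\le2\theta\nu$, the sum~\eqref{eq:union} is at most
\begin{equation}\label{eq:sum}
\int_0^{L_0}f_{m+1}(L)\,e^{-\nu L(1-2\sqrt{\theta L})}\,dL.
\end{equation}
On this range $2\sqrt{\theta L}\le1/2$. By~\eqref{eq:laplace}, the integral is at most $(2m+1)!!\,\beta^{m+1}(2/\nu)^{2m+1}$, which has the claimed form. The contribution of Case~1 is absorbed because $m\log\lambda=o(\lambda)$.
\end{proof}

The bound on $d$ decreases in $m$ over our range. In particular, $d=O(\lambda^{-1})$ for all $m\ge1$, and $d=O(\lambda^{-2})$ for all $m\ge2$.

Next, we show that the boosters keep the queue away from both of its limits at little cost.

\begin{lem}\label{lem:backlog}
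GDA$(m)$ blocks a fraction at most $Ce^{-c\delta}$ of the jobs, and it satisfies
\[
P\le(Cm/\lambda)^{m+1},\qquad S\le R-n_0+m+\varepsilon_m,
\]
where $\varepsilon_1=o(1)$ and $\varepsilon_m=C\delta^2/\lambda$ for $m\ge2$.
\end{lem}
\begin{proof}
Call a period \emph{good} if the following conditions hold.
\begin{itemize}
\item On every subinterval, the numbers of arrivals, of rings of $\Pi$, and of rings of all $n$ base clocks are each within $M/8$ of their means.
\item At least $h/2$ booster setup clocks ring in the first tenth of the period. The service clocks of those boosters ring at least $4M$ times in the rest of it.
\item All booster service clocks together ring at most $10.5M$ times in the period.
\end{itemize}
By~\eqref{eq:bern}, the first condition fails with probability at most $Ce^{-cM^2/(\lambda T)}\le Ce^{-c\delta}$. Too few setup clocks ring with probability at most $2^he^{-\alpha Th/20}\le e^{-c\lambda}$. The last two counts have mean at least $4.5M$ and exactly $10M$, respectively, so~\eqref{eq:bern} applies again. A period is therefore good with probability at least $1-Ce^{-c\delta}$.

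Let $D(J)$ be the number of arrivals minus the number of base ticks in a subinterval $J$ of a good period. Since $R-n\ge\delta$ and $R-n+m\le2\delta$,
\begin{equation}\label{eq:net}
\mu\delta|J|-M/4\le D(J)\le9M/4.
\end{equation}
A good boosted period has between $4M$ and $10.5M+h\le11M$ booster ticks.

The variable $V$ rises by one at each admitted arrival. It falls by one at each drop, at each base tick with $V>0$, and at each booster tick with $Q>0$ in a boosted period. It has no other changes. Write $V_\ell$ for its value at the start of period $\ell$.

\emph{Blocking.} Between any two times in a good period, $V$ rises by at most $3M$. To see this, apply~\eqref{eq:net} from the last intervening base tick that found $V=0$, or from the earlier time if there is none. If a good period is boosted and $Q$ stays positive, then $V_{\ell+1}\le V_\ell+9M/4-4M$. If $Q$ reaches zero, then $V_{\ell+1}\le m+3M$. If the period is unboosted, then $V_{\ell+1}\le18M$. In all cases,
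\[
V_{\ell+1}\le\max(V_\ell-M,\,18M).
\]
After four consecutive good periods we have $V\le18M$, so no job is blocked in a fifth. By the Cauchy--Schwarz inequality, the expected number blocked in any period after the fourth is at most $(\lambda T+1)Ce^{-c\delta}$. This proves the blocking bound. Since $\delta\ge(m+1)\log^2\lambda$, Lemma~\ref{lem:drop} now gives the bound on $P$.

\emph{Empty queue.} Consider eleven consecutive good periods, each with at most $M/4$ drops. The last seven have no blocking. If one of these seven is boosted, then $V\ge15M-M/2-11M\ge3M$ throughout it. If it is unboosted, then~\eqref{eq:net} gives $V\ge V_\ell-M/2$ throughout, and $V_{\ell+1}\ge V_\ell+M/2$. Thus
\[
V_{\ell+1}\ge\min(V_\ell+M/2,\,3M).
\]
The eleventh period starts with $V\ge3M$. Throughout it $V\ge5M/2>m$, and hence $Q>0$. By Markov's inequality, a period has more than $M/4$ drops with probability at most $4dT/M=4d/(\mu\delta)$. For all large $t$ we obtain
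\[
\Pr(Q(t)=0)\le C(e^{-c\delta}+d/\delta).
\]

\emph{Cost.} On average at most $R$ servers are busy and at most $m$ are guards. Pauses begin only when $Q=0$, at rate $O(\lambda)$, and have mean length $1/\mu$. The mean number of boosters in setup is at most $h/(\alpha T)=O(\delta^2/\lambda)$. Therefore
\[
n_0+S\le R+m+C\big(\lambda e^{-c\delta}+\lambda d/\delta+\delta^2/\lambda\big).
\]
The estimates of $d$ stated before the lemma complete the proof.
\end{proof}

\begin{lem}\label{lem:rescue}
Fix $m$ and $z$, and suppose $\alpha(N-R)/\lambda\to r$. Then GDA$(m,z)$ has $S\le R-n_0+m+o(1)$ and
\[
\limsup_{\lambda\to\infty}\,(\lambda/\theta)^{m+1}P\le\Gamma_m(r)+\omega(z),
\]
where $\omega(z)\to0$ as $z\to\infty$.
\end{lem}
\begin{proof}
Urgent jobs arrive at rate at most $\beta s$, so alarms are triggered at rate at most $\beta^2s^3=O(1/\lambda)$. Standbys that are idle or in setup thus cost at most $Ns\cdot\beta^2s^3=o(1)$. The mean number of all busy servers is still at most $R$. This proves the cost bound.

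Blocking and Case~1 of Lemma~\ref{lem:drop} contribute $o(\lambda^{-m})$ to the loss rate $\lambda P$. So do the witnesses of order $i\ge1$. Indeed, subtract the term $i=0$ from~\eqref{eq:sum}, substitute $w=\nu L$, and apply dominated convergence with the bound $w^{2m}e^{-w/2}$. Witnesses of order zero with span longer than $s$ contribute at most
\[
\int_s^\infty f_{m+1}(L)e^{-\nu L}dL=(\omega(z)+o(1))\,\theta^{m+1}\lambda^{-m},
\]
which defines $\omega(z)$.

Consider a witness of order zero with span $[a,v]$ of length at most $s$ and second arrival $a'$. Its jobs are urgent, so the alarm is on throughout $[a',v]$. If the dropped job is not rescued, one of three events occurs.
\begin{itemize}
\item A standby is busy just before $a$. This event depends only on the earlier history, and its time-averaged probability is at most $d/\mu$. By the Mecke formula, the contribution is at most $(d/\mu)\int_0^sf_{m+1}=o(\lambda^{-m})$.
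\item GDA$(m)$ has another drop in $[a,v)$. By~\eqref{eq:hall}, some set of $m+2$ jobs then has span $[a,v]$. The contribution is at most $\int_0^sf_{m+2}=O(\lambda^{-m-1})$.
\item No standby setup clock rings in $[a',v]$. Since $\Pi$ is also silent on $[a,v]$, the contribution is at most $\Phi(\nu,\nu+\alpha(N-n-h))$.
\end{itemize}
The two arguments of $\Phi$ are asymptotic to $\lambda$ and $(1+r)\lambda$. Lemma~\ref{lem:phi} gives the result.
\end{proof}

\subsection{Lower Bounds for All Algorithms}

We now consider an arbitrary algorithm with $S\le R-n_0+b$. Write $\av{X}$ for the limit of $t^{-1}\int_0^t\mathrm E[X(u)]\,du$. All long-run averages and rates are taken along one sequence of horizons on which they converge. Such a sequence exists by a diagonal argument, and passing to it can only decrease $S$ and $P$.

Flow balance gives $\av B=R(1-P)$. The unproductive capacity therefore satisfies
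\begin{equation}\label{eq:H}
H:=\av I+\av U\le b+RP.
\end{equation}
We construct the system from two infinite families of independent clocks. Service clock $i$ has rate $\mu$ and ends a service when $i\le B$. Setup clock $i$ has rate $\alpha$ and ends a setup when $i\le U$. The end of a service or a setup is a \emph{release}. In an interval without releases, the number of jobs that start service is at most the initial number of idle servers.

\begin{lem}\label{lem:crude}
For every integer $j$ with $1\le j\le\lambda/\theta$,
\[
P\ge\av{\ind{I<j}}\,(cj/\lambda)^j.
\]
\end{lem}
\begin{proof}
Let $\tau=j/\lambda$. The number of jobs inside $(t,t+\tau]$ is Poisson with mean at least $y=\beta\tau^2/4=\theta j^2/(4\lambda)$, and $y\le j$. This number is at least $j$ with probability at least $e^{-y}y^j/j!\ge(cj/\lambda)^j$. The first $N$ clocks of both families stay silent with probability $e^{-(\mu+\alpha)N\tau}\ge e^{-Cj}$. The two events are independent of each other and of the past. If both occur and $I(t)<j$, a job is lost in the interval. Averaging over $t$ bounds $\lambda P\tau=jP$ from below. Finally, we absorb the factor $j\le2^j$ into $c$.
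\end{proof}

For the sharp constant, we must rule out gains from large swings in the number of active servers. The next lemma does not use~\eqref{eq:room}.

\begin{lem}\label{lem:balance}
For every $\tau\ge1$,
\[
\max\big(c\sqrt{\lambda\tau},\,\mu\tau\av{|A-R|}\big)\le2\av Q+\tau\lambda P+C\tau^2H.
\]
\end{lem}
\begin{proof}
In $(t,t+\tau]$, let $X$ count the arrivals, $Y$ the service completions, and $Z$ the rings of service clocks $1,\dots,A(t)$. The process $A$ is bounded and has upward jumps at long-run rate $\alpha\av U$. Its total variation thus grows at rate $2\alpha\av U$. The number of jobs present is $Q+A-I$, so
\[
\av{|X-Y|}\le\tau\lambda P+2\av Q+2\av I+2\alpha\tau\av U.
\]
Since $|B(u)-A(t)|\le I(u)+|A(u)-A(t)|$,
\[
\av{|Y-Z|}\le\mu\tau(\av I+2\alpha\tau\av U).
\]
Given the past at time $t$, the variables $X$ and $Z$ are independent and Poisson with means $\lambda\tau$ and $\mu\tau A(t)$. By Jensen's inequality, the conditional mean of $|X-Z|$ is at least $\mu\tau|A(t)-R|$. It is also at least $\inf_y\mathrm E|X-y|\ge c\sqrt{\lambda\tau}$. The triangle inequality completes the proof.
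\end{proof}

\begin{lem}\label{lem:sharp}
Fix $b>1$, let $m=\lfloor b\rfloor$, and suppose $\alpha(N-R)/\lambda\to r$. For any choice of algorithms with margin $b$, the quantity $p_*=\liminf_{\lambda\to\infty}(\lambda/\theta)^{m+1}P$ satisfies
\begin{equation}\label{eq:low1}
p_*\ge(m+1-b)\frac{(2m+1)!!}{(1+r)^{2m+1}}.
\end{equation}
If $\alpha\le\theta$, then also
\begin{equation}\label{eq:low2}
p_*\ge(m+1-b)\,\Gamma_m(r).
\end{equation}
\end{lem}
\begin{proof}
We may assume $p_*<\infty$. Pass to a sequence of $\lambda$ along which the lower limit is attained, $\av{\ind{I\le m}}\to q$, and $\av U\to\bar u$. Then $P=O(\lambda^{-m-1})$, and~\eqref{eq:H} gives $H\le b+o(1)$. Lemma~\ref{lem:crude} with $j=m$ gives $\av{\ind{I<m}}\to0$. Since $I\ge m\ind{I\ge m}+\ind{I>m}$, we obtain
\begin{equation}\label{eq:q}
q-\bar u\ge m+1-b.
\end{equation}
A job waits no longer than its deadline, so $\av Q\le\lambda/\theta$. Lemma~\ref{lem:balance} with $\tau=\sqrt\lambda$ then gives $\av{|A-R|}=O(\sqrt\lambda)$.

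\emph{Leaders.} Fix $z,\eta>0$ and put $s=z/\lambda$. As before, a job is urgent if its deadline is at most $s$. Call a time $a$ \emph{exposed} if $I(a-)\le m$, $|A(a-)-R|\le\eta\lambda$, and no urgent job arrived in $[a-s,a)$. The last condition fails with probability at most $\beta s^2=o(1)$. The fraction of exposed time therefore tends to $q$.

A \emph{leader} is an urgent job that arrives at an exposed time. Leaders are more than $s$ apart. Those with deadline in $dx$, where $x\le s$, have long-run rate $(q+o(1))\beta\,dx$. A leader arriving at $a$ is \emph{fatal} if the next $m$ urgent jobs are inside $(a,a+s]$ and no release occurs in the span of these $m+1$ jobs. One of those jobs is then lost. The sets belonging to different fatal leaders are disjoint, so $\lambda P$ is at least the rate of fatal leaders.

\emph{Probability of being fatal.} Condition on the history up to the arrival of a leader with deadline $x$. Let $\sigma$ be the time until the next release. Until that release, $A$ cannot increase and $B$ cannot decrease. Hence $B\le\lfloor R+\eta\lambda\rfloor$ and $U\le\lceil N-R+\eta\lambda+m\rceil$. The corresponding service clocks have total rate
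\[
\gamma=\mu\lfloor R+\eta\lambda\rfloor,
\]
and together with the corresponding setup clocks they have total rate
\[
\Lambda=\gamma+\alpha\lceil N-R+\eta\lambda+m\rceil.
\]
No release occurs while all these clocks stay silent, whatever the algorithm does.

Decompose according to the arrival time $a+t$ of the next urgent job. Urgent jobs have density at least $\beta e^{-\theta s}$, and an additional urgent arrival has probability at most $\beta s^2$. The clocks after $a+t$ are independent of the past and of all jobs. Thus the leader is fatal with probability at least
\begin{equation}\label{eq:fatal}
(1-o(1))\int_0^s\big(\Pr(\sigma>t)-\beta s^2\big)\,\tilde\rho(t,x)\,dt,
\end{equation}
where the $o(1)$ is uniform and
\[
\tilde\rho(t,x)=\int_0^{s-t}f_m(L)e^{-\Lambda\max(L,x-t)}dL\le\rho_\Lambda(0).
\]
The term $\beta s^2$ changes the rate of fatal leaders by at most $\beta^2s^4\rho_\Lambda(0)=O(\lambda^{-m-1})$.

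\emph{First bound.} Insert $\Pr(\sigma>t)\ge e^{-\Lambda t}$ in~\eqref{eq:fatal} and integrate over the leaders. This gives $q+o(1)$ times a truncation of the integral $\Phi(\Lambda,\Lambda)$. Rescale $x,t,L$ by $\lambda$, and let $\lambda\to\infty$, $\eta\to0$, and $z\to\infty$, in this order. The truncation disappears by monotone convergence. Lemma~\ref{lem:phi} and~\eqref{eq:q} give~\eqref{eq:low1}.

\emph{Second bound.} We now charge early setups to the budget. Let $\sigma_0$ be the time until the first ring of the above service clocks, and let $\sigma_1$ be the time until the next completed setup. Then $\sigma\ge\min(\sigma_0,\sigma_1)$, so
\[
\Pr(\sigma>t)\ge e^{-\gamma t}-\Pr(\sigma_1\le t<\sigma_0).
\]
By the memoryless property at $\sigma_1$,
\[
\int_0^s\Pr(\sigma_1\le t<\sigma_0)\,dt\le\Pr(\sigma_1\le s)/\gamma.
\]
Each completed setup follows at most one leader within time $s$, and setups complete at rate $\alpha\av U$. Integrating~\eqref{eq:fatal} over the leaders now gives
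\begin{align*}
\lambda P\ge{}&q\beta\int_0^s\!\!\int_0^se^{-\gamma t}\tilde\rho(t,x)\,dt\,dx\\
&-\alpha\av U\rho_\Lambda(0)/\gamma-o(\lambda^{-m}).
\end{align*}
Taking the same three limits yields
\[
p_*\ge q\,\Gamma_m(r)-\bar u\,\frac\alpha\theta\cdot\frac{(2m-1)!!}{(1+r)^{2m-1}}.
\]
If $\alpha\le\theta$, the coefficient of $\bar u$ is at most $\Gamma_m(r)$ by~\eqref{eq:Gamma}. Then~\eqref{eq:low2} follows from~\eqref{eq:q}.
\end{proof}

\subsection{The Minimum Loss Probability}

\begin{thm}\label{thm:fixed}
Fix $b>1$, let $m=\lfloor b\rfloor$, and assume~\eqref{eq:room}. The following hold as $\lambda\to\infty$.
\begin{enumerate}
\item If $b$ is not an integer, then $P^*(b)=\Theta(\lambda^{-m-1})$. If $b$ is an integer, then
\[
c\lambda^{-m-1}\le P^*(b)\le C\lambda^{-m-1}\log^4\lambda.
\]
\item Suppose that $b$ is not an integer, that $\alpha(N-R)/\lambda\to r$, and that $\alpha\le\theta$ or $r=0$. Then
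\[
(\lambda/\theta)^{m+1}P^*(b)\to(m+1-b)\,\Gamma_m(r).
\]
\end{enumerate}
\end{thm}
\begin{proof}
For the lower bounds in part~1, we may assume $P\le\lambda^{-2}$. By~\eqref{eq:H} and Markov's inequality,
\[
\av{\ind{I<m+1}}\ge1-\frac b{m+1}-o(1).
\]
Now apply Lemma~\ref{lem:crude} with $j=m+1$.

If $b$ is not an integer, GDA$(m)$ meets the budget and gives the upper bound, by Lemma~\ref{lem:backlog}. If $b=m\ge2$, run GDA$(m-1)$ with probability $2\varepsilon_m=O(\log^4\lambda/\lambda)$, and GDA$(m)$ otherwise. The former needs a margin of at most $m-1/2$, so the mixture meets the budget. Its loss probability is $O(\varepsilon_m\lambda^{-m}+\lambda^{-m-1})$.

The lower bound in part~2 is Lemma~\ref{lem:sharp}, where we use $\Gamma_m(0)=(2m+1)!!$ if $r=0$. For the upper bound, fix $p\in(m+1-b,1)$. Run GDA$(m,z)$ with probability $p$, and GDA$(m+1)$ otherwise. The margin used is at most $m+1-p+o(1)<b$. By Lemmas~\ref{lem:backlog} and~\ref{lem:rescue}, the upper limit of $(\lambda/\theta)^{m+1}P$ is at most $p(\Gamma_m(r)+\omega(z))$. Let $z\to\infty$ and $p\downarrow m+1-b$.
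\end{proof}

\begin{remark}
The mixtures meet the budget in expectation over an initial coin toss. For noninteger $b$, omitting the toss costs only the factor $1/(m+1-b)$. When $\alpha>\theta$ and $r>0$, the upper bound of part~2 and the lower bound~\eqref{eq:low1} remain valid, but they do not match.
\end{remark}

\begin{thm}\label{thm:growing}
Assume~\eqref{eq:room}. For all sufficiently large $\lambda$, uniformly in $3\le b\le\lambda/\log^5\lambda$,
\[
(cb/\lambda)^{b+2}\le P^*(b)\le(Cb/\lambda)^b.
\]
\end{thm}
\begin{proof}
On this range $(b/\lambda)^{b+2}\le\lambda^{-2}$, so for the lower bound we may assume $P\le\lambda^{-2}$. Then $\av I\le b+1/2$ by~\eqref{eq:H}. With $j=\lceil b\rceil+1\le b+2$, Markov's inequality gives $\av{\ind{I<j}}\ge1/(2j)$. Lemma~\ref{lem:crude} proves the lower bound.

For $2\le m\le b$, Lemma~\ref{lem:backlog} gives
\[
\varepsilon_m\le Cb^2\log^4\lambda/\lambda\le C_1b/\log\lambda
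\]
for a constant $C_1$. Take $m=\lfloor b-C_1b/\log\lambda\rfloor$, which is at least $2$ for large $\lambda$. Then GDA$(m)$ meets the budget, and
\[
P\le(Cb/\lambda)^{b-C_1b/\log\lambda}\le(Ce^{C_1}b/\lambda)^b.\qedhere
\]
\end{proof}

\section{Comparison with DBCA}\label{sec:comparison}

\subsection{Impacts of Reading the Deadlines}

Call an algorithm \emph{blind} if it learns a job's deadline only when the timer expires. DBCA is blind. The following bound has the familiar square-root form, and it does not need~\eqref{eq:room}.

\begin{thm}\label{thm:blind}
For large $\lambda$, every blind algorithm with margin $b\ge0$ satisfies $\lambda P+b\ge c\sqrt\lambda$. If $n_0\le(1-\kappa)R$, then DBCA has $P\ge c/\sqrt\lambda$ for every $k$ and every $K\ge N$.
\end{thm}
\begin{proof}
A blind algorithm loses waiting jobs at rate $\theta Q$, so $\theta\av Q\le\lambda P$. Lemma~\ref{lem:balance} with $\tau=1$ gives $c\sqrt\lambda\le\lambda P+H$. The first claim follows from~\eqref{eq:H}.

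Under DBCA we have $U\le Q$, and servers are idle only when fewer than $n_0$ jobs are present. Let $\pi_j$ be the stationary probability of $j$ jobs. Then $\lambda\pi_{j-1}=j\mu\pi_j$ for $j\le n_0$, so $\av I\le\sum_{i\ge1}i(1-\kappa)^i\le C$. Hence $H\le\lambda P/\theta+C$, which proves the second claim.
\end{proof}

For example, let $n_0\le(1-\kappa)R$ and $r=0$, and assume~\eqref{eq:room}. The margins $1.5$ and $2.5$ then allow loss probabilities asymptotic to $1.5(\theta/\lambda)^2$ and $7.5(\theta/\lambda)^3$. No choice of $k$ takes DBCA below order $\lambda^{-1/2}$.

\subsection{Impacts of Scaling}

Reading the deadlines is not enough, even though the load is stationary and known. Fix $b$, and suppose that $A$ is a constant no larger than $R+b$. Consider an interval of length $\lambda$. The number of jobs inside it and the number of rings of the first $\lfloor R+b\rfloor$ service clocks are independent Poisson variables, both with mean $\lambda^2+O(\lambda)$. By the central limit theorem, the first exceeds the second by at least $A+\lambda$ with probability bounded away from zero. At least $\lambda$ jobs are then lost, so $P\ge c/\lambda$. The boosters of GDA remove this obstacle at a setup cost that tends to zero.

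\subsection{Impacts on Waiting Time}

GDA keeps a backlog on purpose, and we do not claim that its waiting time is shorter than DBCA's. Since $Q\le22M$, Little's law bounds the mean wait per arriving job by $22c_0\le1/(128\theta)$. This is below one percent of the mean deadline. The proofs remain valid for any smaller fixed $c_0$. Theorems~\ref{thm:fixed} and~\ref{thm:growing} therefore continue to hold under any fixed positive limit on the mean wait, with $c$ and $C$ depending on that limit.

\section{Conclusions}\label{sec:conclusions}

We have determined how far the budget--loss tradeoff of DBCA can be improved in large systems that satisfy~\eqref{eq:room}. With a fixed margin $b>1$, blind algorithms cannot go below order $\lambda^{-1/2}$, while the optimum with visible deadlines is $\lambda^{-\lfloor b\rfloor-1+o(1)}$. For noninteger margins, the leading constant is given by~\eqref{eq:main} when $\alpha\le\theta$ or $r=0$.

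The leading constant remains open for integer margins, and for $\alpha>\theta$ with $r>0$. Our results are asymptotic, and the parameters of GDA were chosen to keep the proofs short. Tuning them for systems of moderate size and for unknown arrival rates is left for future work.

\begin{thebibliography}{99}
\bibitem{dbca} T. Phung-Duc, Y. Ren, J.-C. Chen, and Z.-W. Yu, ``Design and analysis of deadline and budget constrained autoscaling (DBCA) algorithm for 5G mobile networks,'' arXiv:1609.09368, 2016.
\bibitem{exact} T. Phung-Duc, ``Exact solutions for M/M/$c$/Setup queues,'' arXiv:1406.3084, 2014.
\bibitem{dasa} Y. Ren, T. Phung-Duc, and J.-C. Chen, ``Design and analysis of dynamic auto scaling algorithm (DASA) for virtual EPC (vEPC) in 5G networks,'' arXiv:1604.05803, 2016.
\bibitem{nsa} Y. Ren, T. Phung-Duc, J.-C. Chen, and F. Y. Li, ``Enabling dynamic autoscaling for NFV in a non-standalone virtual EPC: Design and analysis,'' \emph{IEEE Trans. Veh. Technol.}, 2023.
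\bibitem{deterministic} ``An upper bound on the M/M/$k$ queue with deterministic setup times,'' arXiv:2512.16854, 2025.
\bibitem{maccio} V. J. Maccio and D. G. Down, ``Asymptotic performance of energy-aware multiserver queueing systems with setup times,'' in \emph{Proc. American Control Conf.}, 2018.
\bibitem{panwar} S. S. Panwar, D. Towsley, and J. K. Wolf, ``Optimal scheduling policies for a class of queues with customer deadlines to the beginning of service,'' \emph{J. ACM}, vol. 35, pp. 832--844, 1988.
\bibitem{kruk} {\L}. Kruk, J. Lehoczky, K. Ramanan, and S. Shreve, ``Heavy traffic analysis for EDF queues with reneging,'' arXiv:1104.1047, 2011.
\bibitem{atar} R. Atar, A. Biswas, and H. Kaspi, ``Law of large numbers for the many-server earliest-deadline-first queue,'' arXiv:1610.03218, 2016.
\bibitem{hong} D. Hong and S. S. Rappaport, ``Traffic model and performance analysis for cellular mobile radio telephone systems with prioritized and nonprioritized handoff procedures,'' \emph{IEEE Trans. Veh. Technol.}, vol. 35, 1986.
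\bibitem{gans} N. Gans and Y.-P. Zhou, ``A call-routing problem with service-level constraints,'' \emph{Oper. Res.}, vol. 51, 2003.
\bibitem{bhulai} S. Bhulai and G. Koole, ``A queueing model for call blending in call centers,'' \emph{IEEE Trans. Autom. Control}, vol. 48, 2003.
\bibitem{gurvich} I. Gurvich, M. Armony, and A. Mandelbaum, ``Service-level differentiation in call centers with fully flexible servers,'' \emph{Manage. Sci.}, vol. 54, pp. 279--294, 2008.
\bibitem{pang} G. Pang and O. Perry, ``A logarithmic safety staffing rule for contact centers with call blending,'' \emph{Manage. Sci.}, vol. 61, 2015.
\bibitem{bray} R. L. Bray, ``The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$,'' arXiv:2601.14538, 2026.
\bibitem{last} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.
\end{thebibliography}

\end{document}
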